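# The Cost of Eliminating Continuations from Logic Programs over Flat Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hrůza and Štěpánek showed that binarization followed by partial deduction removes all continuation variables from a B-stratifiable logic program. We determine the worst-case cost of extending this result beyond that class, by any transformation, when both the given and the resulting program are *flat*. This means that they are definite programs whose data are unnested lists over an infinite set of constants. Cost is the number of resolution steps in a shortest refutation.

We give a deterministic flat program of four clauses that answers certain ground queries of size $O(n)$ in $2n$ steps. Every flat B-stratifiable program for the same relation needs $\Omega(n\log n/\log\log n)$ steps on these queries. The bound is optimal. Every flat program has a nondeterministic flat binary counterpart with the same ground answers that needs $O(N\log N/\log\log N)$ steps, where $N$ is the original number of steps plus the size of the query.

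## 1 Introduction

A definite program can be made binary by passing the goals that remain to be solved as a term, the continuation (Sato and Tamaki, 1989; Tarau and Boyer, 1990). Demoen (1992) found a program that becomes faster when it is binarized and then specialized. Hrůza and Štěpánek (2003) generalized his example to the class of B-stratifiable programs. For these, partial deduction removes the continuation. The result is a binary program over the original data structures whose refutations have essentially the original length.

They also showed that their algorithm fails to terminate on many programs outside the class, and observed that other transformations can sometimes bring a program into it. We ask whether every program can be made B-stratifiable without a new data structure and without loss of speed.

The question depends on the data. If trees or nested lists are already in use, a continuation can be disguised as data. We therefore consider programs over flat lists. Such a program, even a binary one, may keep stacks of items and return addresses, use difference lists, and unify long lists in one step. It may not build a list of lists.

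For these programs the answer is negative, and the worst-case increase in the length of shortest refutations is a factor of
$$\Theta(\log N/\log\log N).$$
Section 2 introduces flat programs, the example, and a machine that interprets flat programs. The lower bound is proved in Section 3 and the matching transformation is given in Section 4. Section 5 compares the results with earlier work.

Our terminology is that of Apt (1997). All programs are finite and definite. An *LD-refutation* is a successful SLD-derivation under the leftmost selection rule. A program is *binary* if no clause has more than one body atom.

A program is *B-stratifiable* if its predicates can be given levels so that, in every clause, the last body atom has at most the level of the head and the other body atoms have smaller levels. Binary programs are B-stratifiable. For a B-stratifiable program, the number of atoms in an LD-resolvent of an atomic query is bounded by a constant (Hrůza and Štěpánek, 2003, Lemma 4.8).

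Logarithms are to base 2. Constants hidden in $O$ and $\Omega$ may depend on the program.

## 2 Flat programs and word machines

**2.1 Definition.** There are two sorts, items and lists. An *item term* is an item variable or one of infinitely many constants. A *list term* is $[e_1,\dots,e_j\mid Y]$, where $j\ge0$, the $e_i$ are item terms, and $Y$ is a list variable or $[\,]$. A program is *flat* if all arguments of its atoms are list terms.

Ground atoms are always understood to have lists of constants as arguments. For such an atom $A$, let $|A|$ be one plus the total length of its arguments. We say that $A$ *succeeds* in $P$ if $P\cup\{A\}$ has an LD-refutation, and write $t_P(A)$ for the length of a shortest one. □

An item argument $e$ can be passed as $[e]$. The number $t_P(A)$ is the least size of a ground proof tree for $A$, so it depends neither on the selection rule nor on the order of body atoms.

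Binarization does not preserve flatness, since the members of a continuation contain lists. The algorithm of Hrůza and Štěpánek restores it: a flat B-stratifiable input gives a flat binary output.

**2.2 Example.** Program `FLIP`

```prolog
flip(S,X,Y) :- f(S,[],X,[],Y,[]).

f([leaf|S],S,[A|X],X,[A|Y],Y).
f([keep|S0],S,X0,X,Y0,Y) :- f(S0,S1,X0,X1,Y0,Y1), f(S1,S,X1,X,Y1,Y).
f([swap|S0],S,X0,X,Y0,Y) :- f(S0,S1,X0,X1,Y1,Y), f(S1,S,X1,X,Y0,Y1).
```

This is a relative of the program `FRONTIER` of Hrůza and Štěpánek. The first argument of `flip` lists the nodes of a binary tree in prefix order, and the second is its frontier. The third is the frontier after the two subtrees of every `swap` node have been exchanged. In particular, whenever `flip` succeeds, its third argument is a permutation of its second.

Let $n=2^d$. Let $s_d$ describe the complete tree of depth $d$ whose inner levels are labelled `swap`, `keep`, `swap`, …, starting at the root. Identify $0,\dots,n-1$ with strings of $d$ bits, let $\omega=1010\ldots$, and let $\oplus$ be bitwise addition. Put
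$$F_n\equiv \mathtt{flip}\bigl(s_d,\ [a_0,\dots,a_{n-1}],\ [a_{0\oplus\omega},\dots,a_{(n-1)\oplus\omega}]\bigr),$$
where the $a_i$ are distinct constants not occurring in the program under consideration. `FLIP` refutes $F_n$ in $2n$ steps, without backtracking and with at most $d+1$ atoms in any resolvent. □

Both of our bounds use a machine that makes the work of unification explicit. It is similar to the pushdown assembler of Aho and Ullman (1969).

**2.3 Definition.** A *word machine* has a nondeterministic finite control and a stack of words of constants, called the *pile*. For a fixed $k\ge2$, its instructions are of five kinds:

1. Push an empty word.
2. Drop the top word, which must be empty.
3. Replace the top two words by their concatenation.
4. Permute words among the top $k$.
5. *Item step.* Choose a constant $c$, either arbitrarily or as named by the instruction. Remove $c$ from the front of some of the top $k$ words, which must begin with $c$. Append $c$ to some other words among the top $k$.

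A run starts with the input words on the pile. It *accepts* if it reaches a final state with an empty pile. Its *height* is the largest number of words on the pile. An occurrence of a constant in a word is called a *token*. □

**2.4 Lemma.** *For every flat program $P$ and predicate $p$ there is a word machine $M$ such that, for every ground atom $A$ with predicate $p$:*

*(i) if $M$ accepts the arguments of $A$, then $A$ succeeds in $P$;*

*(ii) if $P\cup\{A\}$ has an LD-refutation with $t$ steps and at most $h$ atoms in each query, then $M$ accepts the arguments of $A$ in $O(t+|A|)$ steps with height $O(h)$.*

*Proof.* A *description* consists of an atom $q(X_1,\dots,X_a)$ and finitely many equations $X=wY$. Here $w$ is a word of constants, and $X_i,X,Y$ are list variables or $[\,]$. It describes the ground instances of the atom given by the solutions of the equations. Call a variable *local* if it is not an argument of the atom. The following rules preserve the described set.

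- (a) Delete an equation $X=Y$ whose word is empty. If $X$ and $Y$ differ, replace one of them that is a variable by the other throughout.
- (b) Given two equations $X=uY$ and $X=uvZ$ with $u$ nonempty, replace the second by $Y=vZ$.
- (c) Delete $X=uY$ if $X$ is local and has no other occurrence.
- (d) Replace two equations $Z=vX$ and $X=uY$ by $Z=vuY$ if $X$ is local and has no other occurrence.

No rule increases the number of equations. Every rule decreases the *weight*, defined as the number of equations plus the total length of their words.

Consider a satisfiable description to which no rule applies. All its words are nonempty, so $[\,]$ is not a left side and the edges $X\to Y$ given by the equations form no cycle. By (b), no variable is a left side twice, so the edges form a forest. By (c) and (d), a local left side has at least two incoming edges. Thus at most $a$ left sides have no incoming edge, and consequently at most $a$ nodes have two or more. There are therefore at most $2a$ equations.

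The machine stores a description as its words, topped by a one-letter word that names its shape, that is, the description with the words omitted. It stores only descriptions with at most $2a$ equations, so there are finitely many shapes up to renaming. It performs each rule in time proportional to the decrease in weight. For (b), it repeatedly removes the same constant from the fronts of both words and appends it to a new word, until the first word is empty. The new word then takes the place of the first.

The machine puts a marker above the input and repeats the following.

1. It chooses a clause and takes descriptions for its body atoms from the top of the pile, renamed apart.
2. It guesses values for the item variables of the clause.
3. It equates the arguments of these descriptions with the corresponding terms of the body, and equates new variables with the terms of the head. The new variables are the arguments of the new description.
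4. It applies the rules and stores the result.

Only boundedly many words take part in a round. By induction, every atom described by a stored description succeeds in $P$.

To finish, the machine requires a single description above the marker, with predicate $p$. It adds the equations $X_i=w_i[\,]$ for the input words $w_i$ and forgets the atom, so that $a=0$. It applies the rules and accepts if no equation remains. This proves (i).

For (ii), take a ground instance of the refutation and follow it backwards, guessing the item values used there and applying the rules exhaustively. The pile holds one description for each atom of the current query, the leftmost on top. Each describes its atom and is therefore satisfiable. The height is $O(h)$. Each clause adds $O(1)$ to the total weight and the input adds $O(|A|)$, which gives the time bound. □

## 3 A lower bound for B-stratifiable programs

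The main result of this section relates the length of a refutation to the length of its continuations.

**3.1 Theorem.** *Let $R$ be a flat program in which the same ground `flip`-atoms succeed as in `FLIP`. If an LD-refutation of $R\cup\{F_n\}$ has $t$ steps and at most $h$ atoms in each query, then*
$$h\,(t+n)=\Omega\!\left(\frac{n\log n}{\log\log n}\right).$$
*In particular, if $R$ is B-stratifiable, then $t_R(F_n)=\Omega(n\log n/\log\log n)$.*

The proof shows that a short run would rearrange many of the $a_i$ by a few operations of the following kind, and that this is impossible.

**3.2 Definition.** A *block reversal* changes a linear order by partitioning it into intervals, called blocks, and reversing each block in place.

On $\{0,1\}^d$, let $<$ be the natural order, and let $i\prec j$ mean $i\oplus\omega<j\oplus\omega$. □

These are the orders of the $a_i$ in the second and third arguments of $F_n$. They disagree on two strings exactly when the first position at which the strings differ is odd.

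**3.3 Lemma.** *Let $I\subseteq\{0,1\}^d$. If at most $r$ block reversals turn the restriction of $<$ to $I$ into that of $\prec$, then*
$$|I|\le 2^r\,r!\;2^{(d+r+1)/2}.$$

*Proof.* We may assume that $I$ is nonempty. Since the identity is a block reversal, we may also assume that there are exactly $r$ reversals.

A *hierarchy of depth $g$* for an order on a set $J\subseteq I$ is a sequence of partitions $\Pi_0,\dots,\Pi_g$ of $J$ with the following properties.

- $\Pi_0=\{J\}$, each partition refines the preceding one, and $\Pi_g$ consists of singletons.
- All classes are intervals of the order.
- Each level $e\ge1$ has a *sign*: the order either agrees with $<$ on all pairs first separated by $\Pi_e$, or disagrees on all of them.

Initially $J=I$ has a hierarchy of depth 1. We claim that after a block reversal, a hierarchy of depth $g$ on $J$ yields one of depth $g+1$ on at least $|J|/(2g)$ elements.

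Restrict the blocks to $J$. For $x\in J$, let $e(x)$ be the least $e\ge1$ such that the $\Pi_e$-class of $x$ lies within the block of $x$. Keep the elements with the most frequent value $e$.

The kept elements of a block $B$ lie in at most two classes of $\Pi_{e-1}$. This is clear for $e=1$. For $e>1$, such a class is an interval that meets $B$ without being contained in it, so it contains the first or the last element of $B$. In each block, retain only those in the class containing more kept elements. At least $|J|/(2g)$ elements remain.

On these elements, the partition into blocks refines $\Pi_{e-1}$ and is refined by $\Pi_e$. Insert it between them. All classes are still intervals after the reversal. The inserted level receives the old sign of level $e$, the finer levels change sign, and the coarser levels keep theirs. This proves the claim.

After $r$ reversals we have a set $J$ with $|J|\ge |I|/(2^r r!)$ and a hierarchy of depth $r+1$ for $\prec$ on $J$. It remains to bound $|J|$.

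Descend the binary trie of $J$, always entering a larger subtree. This gives $x\in J$ and positions $l_1<\dots<l_q$, with $q\ge\log|J|$, at each of which some element of $J$ first differs from $x$. We may assume $q\ge1$. Suppose these positions form $\mu$ maximal runs of equal parity. Consecutive positions of equal parity differ by at least 2, so
$$d-1\ge 2(q-\mu)+(\mu-1),\qquad\text{that is,}\qquad q\le (d+\mu)/2 .$$

For $j=1,\dots,\mu$, choose $y_j\in J$ that first differs from $x$ at a position of the $j$-th run. Put $Y_j=\{y_j,\dots,y_\mu,x\}$, and let $e_j$ be the first level that splits $Y_j$. Then $e_1\le\dots\le e_\mu$.

Level $e_j$ is the first to separate $y_j$ from some other element of $Y_j$. The string $y_j$ first differs from all these elements at the chosen position, so the parity of the $j$-th run determines the sign of level $e_j$. The signs therefore alternate, and $e_1<\dots<e_\mu$. Hence $\mu\le r+1$ and $\log|J|\le(d+r+1)/2$. □

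Let $M$ be the machine given by Lemma 2.4 for $R$ and `flip`. Renaming the $a_i$ if necessary, we assume that no instruction of $M$ names any of them.

**3.4 Lemma.** *Suppose $M$ accepts the arguments of $F_n$ in $T_0$ steps with height $K$. Then there is an integer $T\ge n$ with $T=O(K(T_0+n))$ such that, for $r=\lceil 2T/n\rceil$, the hypothesis of Lemma 3.3 holds for a set $I$ with*
$$|I|\ge \frac n2\,\bigl(1+8K(1+\log T)\bigr)^{-r}.$$

*Proof.* Keep the words in $K$ double-ended queues (deques), one for each word, and express the run as a sequence of *events*.

- The input tokens are first loaded from left to right, one per event.
- Every item step is an event.
- Two words are concatenated by moving the tokens of the shorter one to the appropriate end of the longer one. Every such move is an event.

To count the moves, let $\Phi$ be the sum of $\min(|u|,|v|)$ over all pairs of deques with contents $u,v$. A new token increases $\Phi$ by less than $K$, and a removal by an item step does not increase it. Concatenating $u$ and $v$ decreases $\Phi$ by at least $\min(|u|,|v|)$, because
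$$\min(|u|+|v|,|w|)\le\min(|u|,|w|)+\min(|v|,|w|).$$
There are at most $kT_0+4n$ tokens. Hence the number $T$ of events is $O(K(T_0+n))$.

Form a graph on the events, numbered $1,\dots,T$. For each stay of a token in a deque, join the event at which it enters to the event at which it leaves. The *type* of this edge consists of the deque, the end of entry, the end of exit, and $\lfloor\log\delta\rfloor$, where $\delta$ is the difference of the two event numbers. There are at most $4K(1+\log T)$ types. An event acts at most once on each deque, so edges of one type have no common endpoint.

*For any set of edges of one type, the order of entries and the order of exits differ by a block reversal.* If the end of entry differs from the end of exit, the two orders are equal. Otherwise the time intervals of the stays are pairwise nested or disjoint. Their lengths differ by a factor of less than 2, so none contains two disjoint ones. Each maximal interval, together with those inside it, therefore forms a chain. These chains are the blocks.

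*The two events that load $a_i$ are connected.* Each event handles one constant, and all events of a component handle the same constant. Suppose the two events lie in different components. In the component that loads $a_i$ into the second argument, replace $a_i$ by a new constant. No instruction names $a_i$, so this gives another accepting run. Its second input word contains a constant absent from the third. This contradicts Lemma 2.4(i) and the assumption on $R$.

For each $i$, choose a simple path from the event loading $a_i$ into the second argument to the event loading it into the third. The paths are vertex-disjoint, so at least $n/2$ of them have length at most $r$.

The *signature* of a path lists the types of its edges and the directions in which they are traversed. There are at most $(1+8K(1+\log T))^r$ signatures of length at most $r$. Let $I$ be the set of indices with the most frequent such signature.

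Order $I$ by the event number of the $j$-th vertex of each path. The first of these orders is $<$ and the last is $\prec$. Consecutive orders differ by a block reversal, since the edges between them have the same type and direction. □

*Proof of Theorem 3.1.* By Lemma 2.4, we can apply Lemma 3.4 with $K=O(h)$, obtaining $T=O(h(t+n))$. If $h\ge d$ or $T\ge nd$, the bound follows at once. Otherwise $K$, $r$ and $\log T$ are all $O(d)$. Lemmas 3.3 and 3.4 give
$$d-1\ \le\ r\log\bigl(1+8K(1+\log T)\bigr)+r\log(2r)+\frac{d+r+1}{2}\ =\ \frac d2+O(r\log d).$$
Thus $r=\Omega(d/\log d)$, and $T\ge (r-1)n/2=\Omega(nd/\log d)$. This proves the first assertion. The second follows because $h$ is bounded when $R$ is B-stratifiable. □

## 4 A transformation to flat binary programs

We now show that no flat program is harder to transform than `FLIP`.

**4.1 Theorem.** *For every flat program $P$ and predicate $p$ there is a flat binary program $P'$ in which the same ground $p$-atoms succeed. For every such successful atom $A$,*
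$$t_{P'}(A)=O\!\left(\frac{N\log N}{\log\log N}\right),\qquad N=\max\{4,\ t_P(A)+|A|\}.$$

We describe $P'$ as a *stack machine*. This has a nondeterministic finite control and a fixed number of stacks of constants. In one step it may push a named or guessed constant, pop a stack, or copy a top element. It may also require a stack to be empty, or a top element to equal a named constant or another top element.

With one predicate for each state and one argument for each stack, every instruction is a flat binary clause. The accepting state gives a unit clause, and the arguments of $p$ are the initial contents of the input stacks.

Two stacks simulate a tape, each cell of which holds a symbol of a finite control alphabet and an arbitrary constant. We may thus use multitape Turing machine algorithms, provided they never test data constants for inequality. The following simulation is standard; the idea is used by Gurevich and Shelah (1989).

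**4.2 Lemma.** *Consider a nondeterministic random access machine (RAM) with sequential input and output. It can copy cells, add, subtract and compare integers, write named or guessed constants, and require constants to be equal. A stack machine simulates it so that a run of at most $s$ steps, with integers of $O(\log s)$ bits, takes $O(s\log^2s)$ steps.*

*Proof.* Guess the result of each memory read, and record every access with its address and value. Sort the records by address using stable merge sort. Require each read to agree with the preceding access to the same address. There are $O(s)$ records of length $O(\log s)$, and sorting takes $O(\log s)$ passes. □

### Rearranging data

Using Lemma 4.2 for the whole computation would be too slow. We shall use it only for short periods and for bookkeeping, and move the data by other means.

**4.3 Definition.** A pair of linear orders on a finite set is *separable* if the set is the set of leaves of a binary tree in which the leaves of every subtree form an interval in both orders. A pair is *$c$-separable* if its two orders are linked by a sequence of at most $c+1$ orders in which consecutive orders form separable pairs. A pair *avoids* another pair if none of its restrictions is isomorphic to that pair. □

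These properties are preserved by restriction to subsets. We use one external result.

**4.4 Theorem** (Bonnet, Bourneuf, Geniet and Thomassé, 2023, Theorem 1.1). *For every pair $\pi$ of linear orders on a finite set there is a constant $c$ such that every pair avoiding $\pi$ is $c$-separable.*

**4.5 Lemma.** *Suppose $m\ge4$ objects lie on a stack in the first order of a separable pair. They can be put into the second order by $O(m\log m/\log\log m)$ moves of single objects among three stacks.*

*Proof.* Let $b=\lceil\sqrt{\log m}\,\rceil$. In the tree of Definition 4.3, give an inner node with $s$ leaves below it the rank $\lfloor\log_b s\rfloor$. Call a maximal connected set of inner nodes of equal rank a *cluster*, and contract each cluster to one node. The new tree has depth $D\le1+\log_b m$. Its subtrees are still intervals in both orders, so both orders induce orders on the children of each node.

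*The children of a contracted node fall into at most $5b$ classes, on each of which the two orders are equal or opposite.* A cluster has fewer than $b$ lowest nodes, since their subtrees are disjoint and they have the same rank as its top. Assign each child to a lowest node $z$ lying at or below its original parent. The two children of $z$ form one class. The other children assigned to $z$ hang from distinct nodes of the path above $z$. Divide them into four classes according to their side of $z$ in each of the two orders. On each class, both orders are monotone in the depth of the parent. This proves the claim.

Call the stacks $S$, $W$ and $Z$. A *pass* moves the objects from $S$ to $W$ while traversing the contracted tree in the current order, and then returns them to $S$. When the traversal of a child is complete, its objects are on top of $W$. We may then *park* the child by moving them to $Z$. After completing any child of a node, we may bring parked children of that node back to $W$, the most recently parked first. All must be back before the node is complete.

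Parking a child and bringing it back preserves its internal order. Traversing a subtree leaves $Z$ as it was. Hence subtrees stay contiguous, and parking decisions at different nodes do not interfere. At all nodes simultaneously, we use the following schedule.

1. In each of $5b$ passes, park one class and bring it back after the last child. Afterwards every class is contiguous and is in target order or its reverse.
2. In one pass, put every class into reverse target order. A class that needs reversing is parked and brought back at once.
3. In $5b$ passes, treat the classes from last to first. The children after the current class are already in target order. Park the class, and bring back each member at its proper place among them.

Every child is parked at most three times, and every object belongs to at most $D$ children. The number of moves is therefore at most
$$2m(10b+1)+6mD=O(m\log m/\log\log m).\qquad\square$$

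**4.6 Lemma.** *In a run of a word machine that starts and ends with an empty pile, order the tokens by time of creation and by time of removal, breaking ties arbitrarily. These orders form a $c$-separable pair, where $c$ depends only on $k$.*

*Proof.* Attach to every word a string of brackets, its *history*, which is empty when the word is pushed. Appending a token $z$ appends a closing bracket labelled $z$. Removing $z$ prepends an opening bracket labelled $z$. Concatenating words concatenates their histories.

By induction, every opening bracket in a history is matched with the closing bracket of the same token, and the unmatched closing brackets spell the word. Let $H$ be the concatenation of the histories of all dropped words, in the order of dropping. Then $H$ is well bracketed, and every history occurring in the run is a contiguous substring of $H$.

The orders of the tokens by opening and by closing brackets in $H$ form a separable pair. This follows by induction from the decomposition $(u)v$ of a well-bracketed string. It therefore suffices to show that the order in which all brackets are written and their order in $H$ avoid a fixed pair. Theorem 4.4, restricted to the closing and to the opening brackets, then links the creation order to the removal order.

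Call a segment of the run *balanced* if the pile has the same number of words at both ends and never has fewer in between. Of the words present at its start, such a segment touches only the top $k$. The brackets it writes end up in the top $k$ histories or in histories dropped during the segment, and the latter are consecutive in $H$. Besides the new brackets, these $k+1$ substrings contain only at most $k$ old histories. Hence *the brackets written by a balanced segment form at most $2k+1$ intervals of $H$.*

Let $g=4k+3$. Suppose a set $\Gamma$ of brackets forms a $g\times g$ array that is written row by row and occurs in $H$ column by column. The whole run is balanced, so there is a shortest balanced segment writing more than two thirds of $\Gamma$.

This segment has more than one step, as a step writes at most $k$ brackets. It does not consist of a push, a balanced segment, and a drop or concatenation, since the two outer steps write no brackets. It is therefore a concatenation of two shorter balanced segments. One of them writes a subset $\Gamma'$ of $\Gamma$ with
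$$g^2/3<|\Gamma'|\le 2g^2/3 .$$

The set $\Gamma'$ is an interval of the row-by-row order. Since $g\ge6$, both $\Gamma'$ and its complement contain $g$ consecutive elements of that order, so both meet every column. Membership in $\Gamma'$ thus changes at least $g$ times along $H$. But $2k+1$ intervals allow only $4k+2$ changes. Hence no such array exists. □

### The transformation

Add to $P$ all clauses obtained by permuting bodies. This does not change which atoms succeed. In a smallest proof tree for $A$, put a largest subtree last at every node.

A query of the corresponding LD-refutation consists of the current node, its later siblings, and the later siblings of its ancestors. A node with a later sibling has a subtree at most half as large as that of its parent. Hence all queries have $O(\log N)$ atoms. This is the familiar ordering argument from register allocation (Sethi and Ullman, 1970).

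Lemma 2.4 now gives a word machine $M$ that accepts exactly the arguments of the successful $p$-atoms, in $O(N)$ steps and with height $O(\log N)$. Prefix its runs with steps that build the input words, so that they start with an empty pile. The simulation reads the constants for these steps from its input stacks and requires the input to be exhausted.

**4.7 Algorithm.** The stack machine guesses an integer $\lambda\ge2$. It guesses a run of $M$ in *epochs* of $L=\lambda^3$ steps, of which the last may be shorter.

**I. Simulating the epochs.** For each epoch, do the following on a RAM, using Lemma 4.2 and representing words as linked lists.

Guess the number of words initially on the pile. For the $i$-th word, guess the prefix $u_i$ that will be removed during the epoch, and whether the rest is empty. Represent a nonempty rest by a single placeholder that cannot be removed. Execute the epoch on these words, and require all tokens of the $u_i$ to be removed.

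The resulting words consist of placeholders and maximal runs of new tokens. Append these runs to a tape $C$, and append the $u_i$ to a tape $U$. On a third tape write a *report*. It gives the lengths of the $u_i$, says which rests were declared empty, and lists each resulting word as a sequence of placeholders and run lengths.

Carry the control state of $M$ to the next epoch. Require the last epoch to end in acceptance.

**II. Matching positions.** Process the reports on a RAM, again using Lemma 4.2. Represent each word by a linked list of nonempty intervals of positions of $C$.

For each report, check the number of words. Cut $|u_i|$ positions from the front of the $i$-th word, splitting at most one interval. Reject if the word is too short or if the guess about the emptiness of its rest was wrong. Then assemble the new words from the rests and the intervals of the new runs.

Each interval cut off corresponds to an interval of $U$ of the same length. Divide it into as few *packets* of length at most $\lambda^2$ as possible. Output the length of each packet and its positions in $C$ and $U$. Since the final pile is empty, the packets partition both tapes.

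**III. Comparing contents.** Sort the packet records by position in $C$, and scan $C$ to attach its contents to each record. Move whole packets nondeterministically among a fixed number of stacks. Accept if they end up on one stack, in increasing order of position in $U$, and their concatenated contents equal $U$. □

*Proof of Theorem 4.1.* Let $P'$ be the flat binary program for Algorithm 4.7.

*Soundness.* Suppose the algorithm accepts. Phases II and III show, by induction over the epochs, that each guessed $u_i$ is a prefix of the actual $i$-th word, and that the emptiness of its rest was guessed correctly. Replacing the placeholders by the actual rests turns the simulated steps into an accepting run of $M$. Hence the input atom succeeds in $P$.

*Completeness and length.* Let $A$ succeed in $P$. Guess $\lambda=\lceil\log N\rceil$ and a run of $M$ with $O(N)$ steps and height $O(\lambda)$. The tokens that an epoch removes from one of its initial words form a prefix, and the rest stays contiguous. Correct guesses for Phase I therefore exist. In estimating the cost we may assume that $N$ is large.

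There are $O(N/L)$ epochs. Each takes $O(L)$ RAM steps on integers of $O(\log L)$ bits. Phase I therefore costs $O(N\log^2\lambda)$.

An epoch ends with $O(\lambda)$ words and placeholders, and hence $O(\lambda)$ runs of new tokens. Phase II creates $O(\lambda)$ intervals per epoch, and $|C|=O(N)$. The number of packets is thus
$$m=O(\lambda N/L+N/\lambda^2)=O(N/\lambda^2).$$
Phase II takes $O(N/\lambda^2)$ RAM steps on integers of $O(\lambda)$ bits, so it costs $O(N)$. The sorting, scanning and final comparison in Phase III also cost $O(N)$. A packet with its record occupies $O(\lambda^2)$ cells, so moving it costs $O(\lambda^2)$.

It remains to show that a short sequence of packet moves exists. Choose one token in each packet, and consider four orders on the packets:

1. by position in $C$;
2. by creation of the chosen token;
3. by removal of the chosen token;
4. by position in $U$.

The first two orders both list the packets by epoch of creation, with $O(L)$ packets per epoch. Merge sort within these groups turns the first into the second in $O(m\log L)$ moves. The same holds for the last two orders, with epochs of removal.

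By Lemma 4.6, the middle two orders form a $c$-separable pair for a constant $c$. At most $c$ applications of Lemma 4.5 turn one into the other, in $O(N/(\lambda\log\lambda))$ moves. The total cost is
$$O\!\left(N\log^2\lambda+\frac{N\lambda}{\log\lambda}\right)=O\!\left(\frac{N\log N}{\log\log N}\right).\qquad\square$$

## 5 Results and Comparison

Theorems 3.1 and 4.1 determine how far the elimination theorem of Hrůza and Štěpánek extends among flat programs. On B-stratifiable programs, elimination costs essentially nothing. On arbitrary flat programs it remains possible, and the optimal worst-case factor is $\Theta(\log N/\log\log N)$. This is so whether the output must be binary or only B-stratifiable.

Theorem 3.1 also limits partial elimination. A flat program for `flip` that refutes $F_n$ in linear time must use LD-resolvents of $\Omega(\log n/\log\log n)$ atoms, while `FLIP` uses $\log n+1$.

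The two bounds have different practical force. The lower bound holds even when unification has unit cost and all choices are made correctly, so it also bounds the running time of any search by SLD-resolution. The upper bound concerns ground answers and shortest refutations only. The program $P'$ guesses extensively, and we claim nothing about the size of its LD-tree or its termination. The lower bound uses the infinite supply of constants, and we do not prove it for lists over a fixed finite alphabet.

### Other approaches

1) The negative result of Hrůza and Štěpánek (2003, Proposition 4.10) concerns the termination of their own algorithm. Theorem 3.1 places no condition on how the program was obtained. It applies to any flat B-stratifiable result of conjunctive partial deduction, folding, reordering of atoms, or rewriting by hand.

2) Paterson and Hewitt (1970) showed that recursion cannot always be removed from uninterpreted program schemes, and Chandra (1973) studied the time needed to remove linear recursion with bounded storage. Their obstruction is a lack of storage, which disappears once lists can be built. For cons-free functional programs, separating tail recursion from general recursion amounts to separating logarithmic space from polynomial time; see Jones et al. (2020). We know of no earlier superlinear lower bound for removing recursion from programs that can build, share and unify flat lists.

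3) The closest result in spirit is Pippenger's (1997) tight logarithmic separation of pure from impure Lisp. Like him, and like Stoß (1973) for tapes, we treat items as indivisible. Pippenger's bound requires on-line computation, whereas ours holds off-line and with nondeterminism. His proof counts permutations, as do the classical lower bounds for networks of stacks (Tarjan, 1972). Such counting cannot give Theorem 3.1, because `FLIP` realizes only $2^{O(n)}$ permutations of $n$ items.

4) Kosaraju (1979) showed that a fixed number of concatenable deques can be simulated by ordinary deques in real time. Lemma 3.4 needs only a simple amortized form of this fact. The standard simulation of Lemma 4.2 alone would give Theorem 4.1 with the factor $\log^2N$. The optimal factor comes from sharing passes among all levels of a tree in Lemma 4.5, together with Lemma 4.6 and the factorization theorem of Bonnet et al.
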